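# Near-optimal deterministic parallel methods for fixed point problems for nonexpansive mappings and monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, how fast a deterministic method with $p$ processors can approximate a common fixed point of $N\ge2$ nonexpansive mappings in an infinite dimensional Hilbert space. In one round each processor evaluates one mapping, and only rounds are counted. Suppose that a solution lies within distance $R$ of the starting point, that every residual must be at most $\varepsilon$, and that $\kappa=R/\varepsilon\ge20$. For all $1\le p\le N$, the optimal number of rounds is
$$\sqrt{N/p}\;\kappa^2+(N/p)\,\kappa$$
up to logarithmic factors, whereas parallel hybrid methods give $(N/p)\kappa^2$. In particular, for $N\le\kappa^2$ the speedup obtainable from $p$ processors is $\sqrt p$, again up to such factors. The upper bound comes from a new hybrid algorithm in which different mappings are evaluated at different points, while the averages of these points are forced to agree. A variant converges strongly to the nearest solution. The lower bound holds for all deterministic algorithms. Both bounds extend to systems containing monotone equilibrium problems of Lipschitz type, where an evaluation is one strongly convex program.

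**Keywords** Fixed point problem · Equilibrium problem · Hybrid method · Parallel computation · Oracle complexity

**Mathematics Subject Classification** 47H09 · 68W10 · 90C33 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings with $\Omega:=\bigcap_i Fix(T_i)\ne\emptyset$. We measure the quality of a point $x$ by
$$\operatorname{res}(x)=\max_{1\le i\le N}\|x-T_ix\|.$$
This setting includes convex feasibility problems and, through resolvents, systems of monotone variational inequalities and equilibrium problems [1, 5]. We study the following problem.

**Problem 1.1** Given $x_0\in H$ and $R\ge\varepsilon>0$ with $\operatorname{dist}(x_0,\Omega)\le R$, find $x$ with $\operatorname{res}(x)\le\varepsilon$, using as few rounds as possible. A round consists of at most $p$ simultaneous evaluations of the mappings.

We write $\kappa=R/\varepsilon$. Parallel hybrid methods for systems of equilibrium and fixed point problems were proposed by Hieu, Muu and Anh [6]. Hieu, Thai and Kumam [7] halved the number of optimization programs per iteration. These works pursue two aims: to solve fewer subproblems, and to solve them simultaneously. They prove strong convergence, and do not address how far either aim can be taken.

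For fixed point problems, the usual estimate $\sum_n\|x_{n+1}-x_n\|^2\le R^2$ of the hybrid method yields an $\varepsilon$-solution in $O(\kappa^2)$ iterations. Every iteration evaluates the whole family, so the number of rounds is
$$O\big((N/p)\,\kappa^2\big).\tag{1}$$
We know of no better published bound for general nonexpansive families.

Faster methods exist for related problems. For $N=1$, Halpern's iteration needs $O(\kappa)$ evaluations, which is optimal [9, 14]. Finite-sum methods, see [18], reduce the residual of the average of the mappings. However, a residual $\varepsilon'$ for the average gives only the bound $O(\sqrt{NR\varepsilon'})$ for the individual ones. If the $T_i$ are metric projections, their residuals are convex functions. Smoothing [13] then needs $\tilde O(N\kappa)$ evaluations, and the randomized method of Carmon, Jambulapati, Jin and Sidford [4] improves the leading term to $\tilde O(N\kappa^{2/3})$. Here $\tilde O$ hides logarithmic factors. The residual of a general nonexpansive mapping is not convex, so these methods do not apply.

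Let $\mathcal C(N,p,\kappa)$ be the least number of rounds in which a deterministic algorithm can solve every instance of Problem 1.1 (Definition 2.1). Our main result is that, for infinite dimensional $H$, $N\ge2$, $1\le p\le N$ and $\kappa\ge20$,
$$c\left(\kappa^2+\frac Np\kappa+\sqrt{\frac Np}\,\frac{\kappa^2}{\log^3\kappa}\right)\le\mathcal C(N,p,\kappa)\le c'\log\frac{2N}p\left(\frac Np\kappa+\sqrt{\frac Np}\,\kappa^2\right),\tag{2}$$
with absolute constants $c,c'>0$. It has the following consequences.

(a) Up to a logarithm, the bound (1) can be divided by $\min\{\sqrt{N/p},\kappa\}$. No randomization or regularity assumption is needed.

(b) With $N$ processors the optimal number of rounds is of order $\kappa^2$. Thus Halpern's acceleration is lost already for two mappings.

(c) For $N\le\kappa^2$, the ratio $\mathcal C(N,1,\kappa)/\mathcal C(N,p,\kappa)$ equals $\sqrt p$ up to logarithmic factors. In this range, a deterministic method that is optimal in time cannot also be optimal in total work once $p$ exceeds a power of $\log\kappa$.

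(d) With one more logarithmic factor, the same conclusions hold for the problem of [7] when the bifunctions are monotone and of Lipschitz type and the mappings are nonexpansive.

The upper bound is not claimed for the larger pseudomonotone and quasi-nonexpansive classes of [7]. The lower bound is not claimed for randomized algorithms.

Section 2 fixes the model and recalls some known facts. Section 3 presents the algorithm, and Sect. 4 proves the lower bound. Section 5 treats equilibrium problems.

## 2 Preliminaries

Constants in $O(\cdot)$ are absolute. We denote by $P_Q$ the metric projection onto a nonempty closed convex set $Q$, and we put $x^\dagger=P_\Omega(x_0)$.

**Definition 2.1** A *deterministic $p$-parallel algorithm* receives $x_0,R,\varepsilon,N$ and $p$. In each round it chooses at most $p$ pairs $(i,x)\in\{1,\dots,N\}\times H$ and is told the values $T_ix$. The pairs and the final output are arbitrary functions of the input and of the earlier answers. The number $\mathcal C(N,p,\kappa)$ is the least $n$ such that some such algorithm solves every instance of Problem 1.1 within $n$ rounds.

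Translations and dilations show that this number depends on $x_0,R,\varepsilon$ only through $\kappa$.

**Lemma 2.1** [1] *Let $z=P_Qx$ and $y\in Q$. Then*

(i) $\langle z-x,z-y\rangle\le0$;

(ii) $\|y-x\|^2\ge\|z-x\|^2+\|y-z\|^2$.

**Lemma 2.2** *Let $T$ be nonexpansive and $A=(I-T)/2$. If $\|q-x\|\le r$ and $\|g-Aq\|\le\sigma\le r$, then*
$$\langle g-Ax,q-x\rangle\ge\|g-Ax\|^2-4\sigma r.$$

*Proof* Put $d=Aq-Ax$. Nonexpansiveness of $T$ gives $\langle d,q-x\rangle\ge\|d\|^2$. In particular $A$ is nonexpansive and $\|d\|\le r$. Now $\langle g-Ax,q-x\rangle\ge\|d\|^2-\sigma r$ and $\|g-Ax\|^2\le\|d\|^2+3\sigma r$. □

**Lemma 2.3** (Kirszbraun [8]) *A nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.*

We also use the demiclosedness principle [1]: if $T$ is nonexpansive, $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $Tx=x$.

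## 3 Parallel hybrid averaging method

The method divides the mappings into groups of at most $p$ and visits the groups cyclically, while a point $z_n$ moves inside an outer approximation of the solution $x^\dagger$. Two things have to be arranged. First, the average of the points seen by a group must be almost the same for all groups. Second, each mapping must have a small residual at the average of its own evaluation points.

We begin with the first requirement. Let $M=2^\ell$ with $\ell\ge1$. An *edge* is a pair $e=(a,a+2^k)$, where $0\le k<\ell$ and $a\ge0$ is a multiple of $2^k$. For a sequence $\{z_n\}$, put
$$d_e=z_{a+2^k}-z_a,\qquad w_e=\sum_{j\ge1,\ jM\le a}d_{e-jM},$$
where $e-jM$ is the translated edge. Each $n\ge1$ is the right end of $\nu_n\ge1$ edges, and the left end of equally many. Given $z_0$ and closed convex sets $Q_n$, define
$$z_n=P_{Q_n}\left(\frac1{\nu_n}\Big[\sum_{e=(a,n)}\big(z_a-\tfrac12w_e\big)+\sum_{e=(n,a')}\tfrac12w_e\Big]\right),\qquad n\ge1.\tag{3}$$
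The right-hand side involves only $Q_n$ and $z_0,\dots,z_{n-1}$. The recursion is modelled on resolvent splitting along a graph [2, 10]. The dyadic graph plays the same role as in the Rademacher–Menshov inequality.

**Lemma 3.1** *Suppose that all the $Q_n$ contain a point $v$ with $\|z_0-v\|\le\rho$. Let $V\ge1$ be an integer, and let $E$ be the set of edges contained in $[0,VM]$. Then*

(i) $\sum_{e\in E}\|d_e\|^2\le2\ell\rho^2$;

(ii) $\big\|\sum_{t=0}^{V-1}(z_{tM+j}-z_{tM})\big\|\le2\ell\rho$ *for* $0\le j<M$.

*Proof* By Lemma 2.1(i),
$$\Big\langle\sum_{e=(a,n)}\big(d_e+\tfrac12w_e\big)-\sum_{e=(n,a')}\tfrac12w_e,\ z_n-v\Big\rangle\le0.\tag{4}$$
We add these inequalities for $1\le n\le VM$. The terms containing $d_e$ telescope on each of the $\ell$ levels, and their sum is
$$\frac\ell2\|z_{VM}-v\|^2-\frac\ell2\|z_0-v\|^2+\frac12\sum_{e\in E}\|d_e\|^2.$$
Let $E'$ be the set of edges contained in $[VM,(V+1)M]$. We have $w_e=0$ for edges in $[0,M]$, and $w_{e+M}=w_e+d_e$. Hence the terms containing $w_e$ with $e\in E$ add up to
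$$\frac12\sum_{e\in E}\langle w_e,d_e\rangle=\frac14\sum_{e\in E'}\|w_e\|^2-\frac14\sum_{e\in E}\|d_e\|^2.$$
The remaining terms come from the $\ell$ edges that start at $VM$. Each of them satisfies
$$-\tfrac12\langle w_e,z_{VM}-v\rangle\ge-\tfrac12\|z_{VM}-v\|^2-\tfrac18\|w_e\|^2.$$
Consequently
$$\frac14\sum_{e\in E}\|d_e\|^2+\frac18\sum_{e\in E'}\|w_e\|^2\le\frac\ell2\rho^2,\tag{5}$$
which proves (i).

The binary expansion of $j$ splits $[0,j]$ into at most $\ell$ edges $e$. The vector in (ii) is the sum of the corresponding $w_{e+VM}$. By (5) and the Cauchy–Schwarz inequality, its norm is at most $\sqrt\ell\sqrt{4\ell\rho^2}$. □

For the second requirement, each mapping receives a private point $y_i$. This point is updated by the online gradient rule [19], and it slightly displaces the point at which the mapping is evaluated. The outer loop is a shrinking projection method [16]. Put $A_i=(I-T_i)/2$.

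**Algorithm 3.1 (Parallel hybrid averaging method)**

**Initialization.** Choose $\eta>0$ and $s\ge1$. Let $B$ and $m$ be the least powers of two with $B\ge N/p$ and $m\ge32s^3$. Put
$$M=Bm=2^\ell,\quad V=\lceil\ell s\rceil,\quad\rho=s\eta,\quad\theta=\frac1{8s},\quad\delta=\sqrt\theta\,\eta.$$
Split $\{1,\dots,N\}$ into groups $G_0,\dots,G_{B-1}$ of size at most $p$, possibly empty. Set $Q=H$.

**Step 1.** Start a *stage*. Put $z_0=P_Q(x_0)$, let $\mathbb B$ be the closed ball with center $z_0$ and radius $\rho$, and set $y_i=z_0$ for all $i$. No record is open.

**Step 2.** Process the *slots* $n=0,\dots,VM-1$ in order. Slot $n$ belongs to the group $G=G_j$ with $j=\lfloor n/m\rfloor\bmod B$. The $m$ slots with the same value of $\lfloor n/m\rfloor$ form a *turn*.

*Step 2.1.* If $n\ge1$, compute $z_n$ from (3) with $Q_n=Q\cap\mathbb B$. If a record opened at slot $n'$ is still open and $\|z_n-z_{n'}\|>\eta$, close it.

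*Step 2.2.* If no record is open, use one round to compute, for all $i\in G$,
$$q_i=(1-\theta)z_n+\theta y_i,\qquad g_i=A_iq_i,\qquad H_i=\{x:\langle g_i,x-q_i\rangle+\|g_i\|^2\le\delta^2\}.$$

- If $\operatorname{dist}(z_n,H_i)\le\delta$ for all $i\in G$, open a *record* with data $(q_i,g_i)_{i\in G}$ and weight $\omega=0$.
- Otherwise call the slot *lost* and replace $Q$ by $Q\cap\bigcap_{i\in G}H_i$. If now $Q\cap\mathbb B=\emptyset$, abandon the stage and go to Step 1.

*Step 2.3.* If a record is open, add $1/m$ to its weight. Then close it if $n$ is the last slot of a turn.

Whenever a record is closed, set $y_i:=P_{\mathbb B}(y_i-\omega g_i/\theta)$ for all $i$ in its group.

**Step 3.** Output $\bar x=\frac1V\sum_{t=0}^{V-1}z_{tM}$.

A slot covered by an open record needs no evaluation. With Sect. 5 in mind, we allow inexact evaluations throughout the analysis, subject to
$$\|g_i-A_iq_i\|\le\sigma:=\frac{\delta^2}{4(R+2\rho)}.\tag{6}$$

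**Lemma 3.2** *The set $Q$ always contains $x^\dagger$, and at most $R^2/\rho^2$ stages are abandoned. Moreover, every evaluation satisfies $\|q_i-x^\dagger\|\le R+\rho$ and*
$$\langle g_i-A_ix,q_i-x\rangle\ge\|g_i-A_ix\|^2-\delta^2,\qquad\forall x\in\mathbb B\cup\{x^\dagger\}.\tag{7}$$

*Proof* Suppose that $x^\dagger\in Q$ at the start of a stage. Lemma 2.1(ii) gives $\|z_0-x^\dagger\|\le R$ and $\|z_0-x_0\|\le R$. Since $q_i\in\mathbb B$, we get $\|q_i-x^\dagger\|\le R+\rho$. Lemma 2.2 with $r=R+2\rho$ gives (7). Taking $x=x^\dagger$ in (7) shows that $x^\dagger\in H_i$. By induction, $x^\dagger\in Q$ throughout.

If a stage is abandoned, the next center $z_0'$ lies in the old set $Q$ but outside $\mathbb B$. Lemma 2.1(ii) gives
$$\|z_0'-x_0\|^2\ge\|z_0-x_0\|^2+\rho^2.\tag{8}$$
This can happen at most $R^2/\rho^2$ times. □

**Lemma 3.3** *A stage uses at most $1+16\ell s^3+4\ell^2s^2+BV$ rounds. A stage that reaches Step 3 has at most $16\ell s^3$ lost slots.*

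*Proof* Continue (3) beyond the end of the stage, using the last nonempty set $Q\cap\mathbb B$. The sets $Q_n$ are nested, so Lemma 3.1 applies.

Suppose that slot $n$ is lost and the stage is not abandoned there. Then $z_{n+1}$ lies in a set $H_i$ whose distance from $z_n$ exceeds $\delta$. By Lemma 3.1(i), there are at most $2\ell\rho^2/\delta^2=16\ell s^3$ such slots.

Every round at a slot that is not lost opens a record. At most $BV$ records are closed in Step 2.3. A record closed in Step 2.1 determines an interval $[n',n]$ of length less than $M$, with $\|z_n-z_{n'}\|>\eta$. This interval splits into at most $2\ell$ edges, so the sum of $\|d_e\|^2$ over these edges exceeds $\eta^2/(2\ell)$. The intervals of different records have disjoint interiors. By Lemma 3.1(i), there are at most $4\ell^2s^2$ such records. □

**Lemma 3.4** *The output satisfies $\operatorname{res}(\bar x)\le13\eta$.*

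*Proof* Fix $i$ and consider the last stage. The group of $i$ has $Vm\ge32\ell s^4$ slots. By Lemma 3.3, the fraction of them that are lost is at most $1/(2s)$.

Number the records of this group by $k$. Let $\omega^k\le1$ be the final weight of record $k$, and let $z^k,y^k,q^k,g^k$ be the values of $z_n,y_i,q_i,g_i$ when it was opened. Put
$$W=\sum_k\omega^k\ge\frac V2\ge\frac s2,\qquad\bar q=\frac1W\sum_k\omega^kq^k\in\mathbb B,\qquad u=A_i\bar q.$$

We first show that $\bar q$ is close to $\bar x$. If slot $n$ contributes to the weight of record $k$, then $\|q^k-z_n\|\le2\theta\rho+\eta=\frac54\eta$. So $\bar q$ is within $\frac54\eta$ of the average of $z_n$ over the slots of the group that are not lost. Including the lost slots changes this average by at most $2\rho/(2s)=\eta$. By Lemma 3.1(ii), the average over all slots of the group is within $2\ell\rho/V\le2\eta$ of $\bar x$. Thus
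$$\|\bar q-\bar x\|\le\tfrac{17}4\eta.\tag{9}$$

Next we estimate $u$, by an averaging argument familiar from nonlinear ergodic theory [3]. Apply (7) with $x=\bar q$. Since $\sum_k\omega^k\langle u,q^k-\bar q\rangle=0$ and $\|g^k-u\|^2\ge\frac12\|u\|^2-\|g^k\|^2$, we obtain
$$\frac W2\|u\|^2\le W\delta^2+\sum_k\omega^k\Big(\|g^k\|^2+\langle g^k,q^k-y^k\rangle+\langle g^k,y^k-\bar q\rangle\Big).\tag{10}$$
The update of $y_i$ gives
$$\|y^{k+1}-\bar q\|^2\le\|y^k-\bar q\|^2-\frac{2\omega^k}\theta\langle g^k,y^k-\bar q\rangle+\frac{(\omega^k)^2}{\theta^2}\|g^k\|^2.$$
The first $y^k$ is the center of $\mathbb B$, and $\omega^k\le1$. Hence
$$\sum_k\omega^k\langle g^k,y^k-\bar q\rangle\le\frac{\theta\rho^2}2+\frac1{2\theta}\sum_k\omega^k\|g^k\|^2.\tag{11}$$
The test passed in Step 2.2 implies $\langle g^k,z^k-q^k\rangle\le\delta^2+\delta\|g^k\|-\|g^k\|^2$. Also $q^k-y^k=\frac{1-\theta}\theta(z^k-q^k)$. Since $\theta\le1/8$, it follows that
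$$\Big(1+\frac1{2\theta}\Big)\|g^k\|^2+\langle g^k,q^k-y^k\rangle\le\frac1\theta\Big(\delta^2+\delta\|g^k\|-\frac14\|g^k\|^2\Big)\le\frac{2\delta^2}\theta.\tag{12}$$
Combining (10)–(12), we get
$$\frac12\|u\|^2\le\delta^2+\frac{2\delta^2}\theta+\frac{\theta\rho^2}{2W}\le\Big(\frac18+2+\frac18\Big)\eta^2.$$
So $\|u\|\le\frac94\eta$. As $A_i$ is nonexpansive, (9) gives $\|\bar x-T_i\bar x\|=2\|A_i\bar x\|\le13\eta$. □

We can now state the first main result.

**Theorem 3.1** *Let $H$ be any real Hilbert space, let $1\le p\le N$, and assume (6). Algorithm 3.1 with $\eta=\varepsilon/13$ and $s=\min\{\sqrt B,13\kappa\}$ solves Problem 1.1 in*
$$O\left(\log\frac{2N}p\left(\sqrt{\frac Np}\,\kappa^2+\frac Np\,\kappa\right)\right)$$
*rounds.*

*Proof* The accuracy follows from Lemma 3.4. Since $\rho\le R$, Lemma 3.2 shows that there are at most $2R^2/\rho^2=O(\kappa^2/s^2)$ stages. By Lemma 3.3, the total number of rounds is
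$$O\big(\ell\kappa^2(s+\ell+B/s)\big).$$
We have $s\le\sqrt B$ and $m<64s^3$, so $\ell\le6+\frac52\log_2B=O(\sqrt B)$. Finally, $B/s\le\sqrt B+B/\kappa$ and $B<2N/p$. □

The method keeps the strong convergence of hybrid methods, and for this it need not know $R$.

**Theorem 3.2** *Run Algorithm 3.1 with exact evaluations and $s=\sqrt B$. After each output, halve $\eta$ (hence also $\rho$ and $\delta$), keep $Q$, and return to Step 1. Let $\bar x_j$ be the output for $\eta_j=2^{-j}\eta_0$. Then $\bar x_j\to P_\Omega(x_0)$ strongly, $\operatorname{res}(\bar x_j)\le13\eta_j$, and $\bar x_j$ is obtained within*
$$O\Big(\log(2B)\Big(\sqrt B\,\frac{\operatorname{dist}(x_0,\Omega)^2}{\eta_j^2}+(j+1)B^{3/2}\Big)\Big)$$
*rounds.*

*Proof* Put $R=\|x^\dagger-x_0\|$. By Lemma 3.3, every stage uses $O(B^{3/2}\log(2B))$ rounds. The distance from $x_0$ to the center never decreases. So by (8), at most $R^2/(B\eta_j^2)$ stages are abandoned before $\bar x_j$ is produced. This gives the count, and Lemma 3.4 gives the residual.

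We have $\|\bar x_j-x_0\|\le R+\sqrt B\eta_j$. By the demiclosedness principle, every weak cluster point of $\{\bar x_j\}$ lies in $\Omega$. It is also within distance $R$ of $x_0$, so it equals $x^\dagger$. Thus $\bar x_j\rightharpoonup x^\dagger$ and $\limsup_j\|\bar x_j-x_0\|\le\|x^\dagger-x_0\|$, which implies strong convergence. □

**Remark 3.1** The algorithm stores all its cuts. In each slot it projects onto the intersection of a ball and a polyhedron. In Theorem 3.1 the number of these projections is polynomial in $N$ and $\kappa$, but they are not counted as rounds. The bounds are therefore relevant when the evaluations are the dominant cost.

## 4 Lower bounds for deterministic parallel methods

In this section $H$ is infinite dimensional, $N\ge2$ and $x_0=0$. We use a resisting oracle in the sense of [12]. The mappings are built while a given algorithm runs, and they agree with every answer already given. A *fresh* vector is a unit vector orthogonal to all vectors chosen so far and to all points submitted so far. The output counts as a submitted point once it has been produced.

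Suppose that, against every algorithm with $n$ rounds, we can build a family with a solution $x^*$ such that the output $x$ has $\operatorname{res}(x)>0$ and $\|x^*\|\le\kappa_0\operatorname{res}(x)$. A dilation then shows that $\mathcal C(N,p,\kappa)>n$ for all $\kappa>\kappa_0$.

**Lemma 4.1** *If $\kappa>2\sqrt{n+1}$, then $\mathcal C(N,p,\kappa)>n$ for every $p$.*

*Proof* Fix a unit vector $h$. Choose a fresh $e_\tau$ after the points of round $\tau$ are submitted, and a fresh $e_{n+1}$ after the output. Write $y_\tau=\langle x,e_\tau\rangle$ and set
$$T_1x=e_1+\sum_{\tau=1}^ny_\tau e_{\tau+1}+(1-y_{n+1})h.$$
Let the other mappings be the orthogonal projection onto the span of the $e_\tau$. All these mappings are nonexpansive and fix $x^*=\sum_{\tau=1}^{n+1}e_\tau$. The answers in round $\tau$ involve only $h,e_1,\dots,e_\tau$, so they can be given at that time. The output has $y_{n+1}=0$. Therefore $\operatorname{res}(x)\ge\max\{|\langle x,h\rangle-1|,|\langle x,h\rangle|\}\ge1/2$. □

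For the other two bounds, assume $N/p\ge8$ and put
$$b=\Big\lfloor\frac{N-1}{2p}\Big\rfloor\ge\frac N{4p}.$$
Divide $n=Kb$ rounds into *blocks* $0,\dots,K-1$ of $b$ rounds each. In each block, at least half of the indices $i<N$ are not queried. We choose fresh vectors as follows:

- $u_k$ just before block $k$, for $0\le k<K$;
- $e_\tau$ after the points of round $\tau$ are submitted, and before they are answered;
- $u_K$ after the output.

Write $a_k(x)=\langle x,u_k\rangle$ and $y_\tau(x)=\langle x,e_\tau\rangle$. For a parameter $D>0$, let
$$X=\Big\{\sum_ka_ku_k+\sum_\tau y_\tau e_\tau:\ a_0=D,\ 0\le a_k\le D,\ y_\tau\ge0\Big\},\qquad T_N=P_X.$$
This projection acts coordinatewise. If $x$ is submitted in round $\tau$ of block $k$, then $P_Xx$ is known at that time, and
$$a_{k'}(P_Xx)=0\quad(k'>k),\qquad y_{\tau'}(P_Xx)=0\quad(\tau'\ge\tau).\tag{13}$$

The other mappings are assembled from simple pieces. Below, $\Delta$ denotes the difference of the values at two points. A *piece* is a pair $(F,\varphi)$, where $F$ takes values in the span of some of the vectors $u_k,e_\tau$ (its *support*), $\varphi$ is real valued, and
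$$2\langle\Delta F,\Delta x\rangle\ge\|\Delta F\|^2+|\Delta\varphi|^2.\tag{14}$$
Equivalently, $x\mapsto(x-Fx,\varphi(x))$ is nonexpansive. Each piece $\Gamma$ has its own unit vector $h_\Gamma$. These vectors form an orthonormal system, reserved before the first fresh vector is chosen.

Suppose that each index $i<N$ owns a set of pieces, and that each $u_k$ and $e_\tau$ lies in the support of at most $\Lambda$ of them. With $x'=P_Xx$, define
$$T_ix=x'-\frac1\Lambda\sum_\Gamma F_\Gamma(x')+\frac1{\sqrt\Lambda}\sum_\Gamma\varphi_\Gamma(x')h_\Gamma,\tag{15}$$
where the sums run over the pieces of $i$. Since $\|\sum_\Gamma\Delta F_\Gamma\|^2\le\Lambda\sum_\Gamma\|\Delta F_\Gamma\|^2$, inequality (14) shows that $T_i$ is nonexpansive. A point of $X$ at which all pieces vanish belongs to $\Omega$. Moreover $\|x-x'\|\le\operatorname{res}(x)$, so for each $i<N$,
$$3\operatorname{res}(x)\ge\|x'-T_ix'\|\ge\Big(\frac1\Lambda\sum_\Gamma\varphi_\Gamma(x')^2\Big)^{1/2}.\tag{16}$$

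The next proof gives each link of a chain to the indices that were not queried. This idea is due to Woodworth and Srebro [17].

**Lemma 4.2** *If $K\ge1$ and $\kappa>17K$, then $\mathcal C(N,p,\kappa)>Kb$.*

*Proof* Take $D=1$ and $\Lambda=2$. The *step piece* of block $k$ is
$$F=\tfrac12(a_k-a_{k+1})(u_k-u_{k+1}),\qquad\varphi=\tfrac12(a_k-a_{k+1}).$$
It satisfies (14). Give it to every $i<N$ that is not queried in block $k$. An index queried in block $k$ does not own this piece, and the later step pieces vanish at its projected query by (13). So every answer is determined when it is due. The point $x^*=\sum_ku_k$ is a solution, and $\|x^*\|\le\sqrt{2K}$.

At the projected output we have $a_0=1$ and $a_K=0$. Hence $\sum_k(a_k-a_{k+1})^2\ge1/K$. Each step piece is owned by at least half of the indices $i<N$, so some index owns at least half of this sum. By (16), $\operatorname{res}(x)\ge1/(12\sqrt K)$. □

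Against step pieces, an algorithm can let the coordinates $a_k$ decrease slowly. To prevent this, we make every index push weakly along a fresh direction whenever it is queried. All queries of a round share this direction, which is the source of the factor $\sqrt p$. Afterwards, the solution is placed far out along the directions of one rarely queried index. That index can then reject a slow decrease without contradicting its earlier answers.

**Lemma 4.3** *There is an absolute constant $C_0\ge1$ with the following property. If $K=2^L$, $L\ge1$ and $\kappa^2>C_0KL^3\sqrt b$, then $\mathcal C(N,p,\kappa)>Kb$.*

*Proof* Put $D=6L$ and $\gamma=(D\sqrt b)^{-1/2}$, so that $\gamma^2D\le1$. Assign the step pieces as in Lemma 4.2.

Consider the dyadic intervals of blocks $I=[\alpha,\beta)$ of lengths $1,2,\dots,2^{L-1}$. Let $\tau_I$ be the last round of $I$. For $i<N$, let $E_{i,I}$ consist of $\tau_I$ and of the rounds of $I$ in which $i$ is queried. When $I$ ends, call an index with the fewest queries in $I$ *special* for $I$, and call the rounds in its set $E_{i,I}$ *deep*. This index has at most $pb|I|/(N-1)\le|I|/2$ queries in $I$. Hence there are at most $2KL$ deep rounds in total. Define $x^*\in X$ by
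$$a_k(x^*)=D,\qquad y_\tau(x^*)=\begin{cases}24/\gamma&\text{if $\tau$ is deep},\\ \gamma D&\text{otherwise}.\end{cases}$$
Then $y_\tau(x^*)\ge\gamma D$ for all $\tau$, and
$$\|x^*\|^2\le(K+1)D^2+Kb\gamma^2D^2+2KL(24/\gamma)^2=O(KL^2\sqrt b).\tag{17}$$

*Step 1. Reflection pieces.* Fix $i<N$ and $I=[\alpha,\beta)$. The indices $\tau,\tau'$ below run through $E_{i,I}$ in increasing order. Following Skorokhod's reflection formula [15], put
$$c_\tau=y_\tau-\gamma a_\alpha,\qquad M_\tau=\max_{\tau'\le\tau}\max\{0,-c_{\tau'}\}.$$
Let $\mu_\tau\ge0$ be the increments, so that $M_\tau=\sum_{\tau'\le\tau}\mu_{\tau'}$. Define
$$F=-\sum_\tau\mu_\tau(e_\tau-\gamma u_\alpha),\qquad\varphi=0.\tag{18}$$
We have $c_\tau+M_\tau\ge0$, with equality when $\mu_\tau>0$. Therefore $\sum_\tau\Delta\mu_\tau(\Delta c_\tau+\Delta M_\tau)\le0$, and
$$2\langle\Delta F,\Delta x\rangle=-2\sum_\tau\Delta\mu_\tau\Delta c_\tau\ge2\sum_\tau\Delta\mu_\tau\Delta M_\tau=\sum_\tau(\Delta\mu_\tau)^2+\Big(\sum_\tau\Delta\mu_\tau\Big)^2\ge\|\Delta F\|^2.$$
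So (18) is a piece, and it vanishes at $x^*$. Give it to $i$ if $i$ is not special for $I$.

*Step 2. The pieces of the special index.* Let $i$ be special for $I$, and put
$$X_I=\{x\in X:\ a_\beta=0,\ y_{\tau_I}=0\},$$
$$Z_I=\{x\in X:\ a_\alpha-a_\beta\ge2,\ y_\tau\ge3/\gamma\ \text{ for all }\tau\in E_{i,I}\}.$$
Define $(F,\varphi)$ by (18) on $X_I\cup\{x^*\}$, and by $(u_\alpha-u_\beta,1)$ on $Z_I$. We check (14). By Step 1, only pairs with exactly one point $z\in Z_I$ need attention. For the pair $z,x^*$, the left side of (14) is at least $4$ and the right side is $3$.

Now let $x\in X_I$ and $a=a_\alpha(x)\in[0,D]$. Since $y_\tau(x)\ge0$ and $y_{\tau_I}(x)=0$, we have $\sum_\tau\mu_\tau(x)=\gamma a$. Also $c_\tau(x)\le0$ whenever $\mu_\tau(x)>0$, and $c_\tau(z)\ge3/\gamma-\gamma D\ge2/\gamma$. Thus
$$\langle Fz,z-x\rangle\ge2-a,\qquad-\langle Fx,z-x\rangle=\sum_\tau\mu_\tau(x)\big(c_\tau(z)-c_\tau(x)\big)\ge2a.$$
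The left side of (14) is therefore at least $4+2a$. The right side is
$$(1-\gamma^2a)^2+1+\sum_\tau\mu_\tau(x)^2+1\le3+\gamma^2a^2\le3+a.$$
So (14) holds.

These data depend only on the coordinates $a_\alpha$, $a_\beta$ and $y_\tau$, $\tau\in E_{i,I}$. As soon as $u_\beta$ has been chosen, use Lemma 2.3 in these coordinates to extend them to a piece. Give this *rejecting piece* to $i$.

Give $i$ also the *link piece* $F=I-P_{Y_I}$, $\varphi=\operatorname{dist}(\cdot,Y_I)$, where
$$Y_I=\Big\{x\in H:\ y_\tau\ge\frac{24}{\gamma D}\,a_\beta\ \text{ for all }\tau\in E_{i,I}\Big\}.$$
It satisfies (14), because $\langle\Delta F,\Delta x\rangle\ge\|\Delta F\|^2\ge|\Delta\varphi|^2$. It vanishes at $x^*$ and on $X_I$.

For a fixed index, each $e_\tau$ lies in at most $2L$ supports and each $u_k$ in at most $3L+2$. Define $T_i$ by (15) with $\Lambda=5L$. All pieces vanish at $x^*$, so $x^*\in\Omega$.

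*Step 3. The answers are consistent.* Let $(i,x)$ with $i<N$ be submitted in round $\tau$ of block $k$, and put $x'=P_Xx$. The step pieces are handled as in Lemma 4.2. The pieces of intervals with $\beta\le k$ are already fixed.

If $\beta>k$, then $x'\in X_I$ by (13). So a possible link piece vanishes at $x'$, and the other piece of $I$ is given at $x'$ by (18), whether or not $i$ later becomes special. If $\alpha>k$, this value is zero, because $a_\alpha(x')=0$ and all $y$-coordinates are nonnegative. If $\alpha\le k$, then $\tau\in E_{i,I}$ and $y_\tau(x')=0$. In this case $M_\tau$ has already reached its largest possible value $\gamma a_\alpha(x')$, and all later increments vanish. Hence $T_ix$ depends only on choices already made.

*Step 4. The output is rejected.* Let $x$ be the output and $x'=P_Xx$, so that $a_0(x')=D$ and $a_K(x')=0$. Suppose that $|\varphi_\Gamma(x')|<1$ for every piece of every index. The step pieces give $|a_k-a_{k+1}|<2$ for all $k$.

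Let $t$ be the first index with $a_t\le2D/3$. Since $D\ge6$, we have $a_k\ge D/3$ for all $k\le t$. In particular $t<K$. Split $[0,t)$ into at most $L$ dyadic intervals. As $a_0-a_t\ge2L$, one of them, say $I=[\alpha,\beta)$, has $a_\alpha-a_\beta\ge2$.

The link piece of $I$ shows that $\operatorname{dist}(x',Y_I)<1$. For its owner $i$ and all $\tau\in E_{i,I}$, this gives
$$y_\tau(x')\ge\frac{24}{\gamma D}\Big(\frac D3-1\Big)-1\ge\frac4\gamma-1\ge\frac3\gamma.$$
Thus $x'\in Z_I$, where the rejecting piece has $\varphi=1$. This is a contradiction.

By (16), $\operatorname{res}(x)\ge1/(3\sqrt{5L})$. Together with (17), this proves the lemma. □

We obtain the second main result.

**Theorem 4.1** *Let $H$ be infinite dimensional, $N\ge2$, $1\le p\le N$ and $\kappa\ge20$. There is an absolute constant $c>0$ such that*
$$\mathcal C(N,p,\kappa)\ge c\left(\kappa^2+\frac Np\,\kappa+\sqrt{\frac Np}\,\frac{\kappa^2}{\log^3\kappa}\right).$$

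*Proof* It suffices to obtain each of the three terms separately. Lemma 4.1 gives the first. If $N/p<8$, this term dominates the other two up to a constant. So let $N/p\ge8$. Lemma 4.2 gives the second term.

If $\kappa^2\le2C_0\sqrt b$, then $\sqrt b\,\kappa^2\le2C_0b$, and the second term dominates the third up to a constant. Otherwise take the largest $L\ge1$ with $C_02^LL^3\sqrt b<\kappa^2$. Then $L\le2\log_2\kappa$, and Lemma 4.3 gives
$$\mathcal C(N,p,\kappa)>2^Lb\ge\frac{\sqrt b\,\kappa^2}{2C_0(L+1)^3}.\qquad\square$$

Theorems 3.1 and 4.1 together prove (2).

## 5 Systems of equilibrium and fixed point problems

Let $C\subset H$ be nonempty, closed and convex. Consider $N$ subproblems, each given by a nonexpansive mapping $S_i:C\to C$ or by a bifunction $f_i:C\times C\to\mathbb R$. Write $EP(f_i,C)=\{x\in C:f_i(x,y)\ge0\ \forall y\in C\}$. Let $\Omega$ be the intersection of all the sets $Fix(S_i)$ and $EP(f_i,C)$. The bifunctions are subject to the following assumptions.

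**Condition 1**

A1. $f_i(x,x)=0$ and $f_i(x,y)+f_i(y,x)\le0$ for all $x,y\in C$.

A2. The Lipschitz-type condition of [11] holds: for all $x,y,z\in C$,
$$f_i(x,z)\le f_i(x,y)+f_i(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

A3. $\limsup_{t\downarrow0}f_i(x+t(z-x),y)\le f_i(x,y)$ for all $x,y,z\in C$.

A4. $f_i(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

Fix $\lambda>0$ with $\lambda(c_1+c_2)\le1/10$. An evaluation is now one value $S_iP_Cq$, or one program of the kind used in [6, 7]:
$$U_i(y,q)=\operatorname*{argmin}_{v\in C}\Big\{\lambda f_i(y,v)+\frac12\|v-q\|^2\Big\},\qquad y\in C,\ q\in H.$$

**Lemma 5.1** [5] *Under A1, A3 and A4, for each $q\in H$ there is a unique $J_iq\in C$ such that*
$$\lambda f_i(J_iq,v)\ge\langle q-J_iq,v-J_iq\rangle,\qquad\forall v\in C.$$
*The mapping $J_i$ is nonexpansive, and $Fix(J_i)=EP(f_i,C)$.*

The next estimate is the usual one for the auxiliary problem principle, compare [11].

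**Lemma 5.2** *Under Condition 1, $\|U_i(y,q)-J_iq\|\le\frac12\|y-J_iq\|$ for all $y\in C$ and $q\in H$.*

*Proof* Put $u=U_i(y,q)$ and $w=J_iq$. The optimality of $u$ gives $\lambda(f_i(y,w)-f_i(y,u))\ge\langle q-u,w-u\rangle$. Add the inequality of Lemma 5.1 with $v=u$, and then use A2 and A1:
$$\|u-w\|^2\le\lambda\big(f_i(w,u)+f_i(y,w)-f_i(y,u)\big)\le\lambda c_1\|y-w\|^2+\lambda c_2\|y-u\|^2.$$
The right-hand side is at most $\frac15\|y-w\|^2+\frac15\|u-w\|^2$, and the claim follows. □

**Theorem 5.1** *Assume Condition 1. Let $x_0\in C$, $\operatorname{dist}(x_0,\Omega)\le R$, $\kappa=R/\varepsilon\ge1$ and $1\le p\le N$.*

(i) *There is a deterministic $p$-parallel method which finds $x\in C$ such that all the residuals $\|x-S_ix\|$ and $\|x-U_i(x,x)\|$ are at most $\varepsilon$. It uses one final projection onto $C$ and*
$$O\left(\log(2\kappa)\log\frac{2N}p\left(\sqrt{\frac Np}\,\kappa^2+\frac Np\,\kappa\right)\right)$$
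*rounds.*

(ii) *Let $H$ be infinite dimensional, $N\ge2$ and $\kappa\ge400$. Every deterministic method that achieves this accuracy for all such systems obeys the lower bound of Theorem 4.1, with a smaller absolute constant. This holds even if $C=H$ and all the subproblems are equilibrium problems.*

*Proof* (i) Apply Theorem 3.1 with accuracy $\varepsilon/5$ to the mappings $T_i=S_iP_C$ and $T_i=J_i$. Their common fixed point set is $\Omega$. To approximate $J_iq$, iterate $y\mapsto U_i(y,q)$ from $y=x_0$. By Lemma 3.2 and $\rho\le R$, the initial error is at most $\|x_0-x^\dagger\|+\|q-x^\dagger\|\le3R$. The tolerance in (6) satisfies $\sigma\ge\eta^3/(96R^2)$. By Lemma 5.2, it is reached after $O(\log(2\kappa))$ iterations, which run in parallel within a group.

Let $\bar x$ be the output and $x=P_C\bar x$. Every $T_i$ maps into $C$, so $\|x-\bar x\|\le\varepsilon/5$ and $\|x-T_ix\|\le3\varepsilon/5$. Lemma 5.2 gives $\|x-U_i(x,x)\|\le\frac32\|x-J_ix\|\le\varepsilon$.

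(ii) Given nonexpansive mappings $T_i$ on $H$, put $f_i(x,y)=\langle x-T_ix,y-x\rangle/(20\lambda)$. Condition 1 holds with $c_1=c_2=1/(20\lambda)$, and $U_i(y,q)=q-(y-T_iy)/20$. So one program amounts to one evaluation of $T_i$, and $\|x-U_i(x,x)\|=\|x-T_ix\|/20$. Apply Theorem 4.1 with $\kappa/20$ in place of $\kappa$. □

## 6 Conclusion

For $N\ge2$ nonexpansive mappings, or monotone bifunctions of Lipschitz type, on an infinite dimensional Hilbert space, the deterministic complexity with $p\le N$ processors is $\sqrt{N/p}\,\kappa^2+(N/p)\kappa$ rounds, up to logarithmic factors. Evaluating the whole family at every iteration is optimal when there is one processor per subproblem. With fewer processors it loses a factor of $\min\{\sqrt{N/p},\kappa\}$, up to logarithms, and the hybrid averaging method recovers this factor. We have not determined the exact logarithmic factors, nor whether randomization allows a larger parallel speedup.
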